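# Agnostic online kernel learning for smooth losses with a constant expected number of support vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of evaluating a kernel machine is proportional to its number of support vectors. We ask how many are needed for the risk to come within $O(1/T)$ of the optimal value of the $\lambda$-regularized problem, given $T$ i.i.d. examples and a fixed $\lambda$. We assume only a bounded kernel and a nonnegative, convex, Lipschitz, $\beta$-smooth loss. A deterministic budget must be $\Omega(\sqrt T)$ in the worst case. The answer changes completely if the budget is random and both risk and size are measured in expectation. We give a one-pass Nyström algorithm that samples $O(\log T)$ support vectors on average. A label-free pruning step then reduces the average to at most $17\beta/\lambda$, with the same risk bound. For the logistic loss both counts have optimal order: the logarithm is necessary whenever the law of the budget is fixed in advance. A variant of the unpruned algorithm runs in nearly linear expected time and logarithmic expected memory.

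*Keywords:* Online learning; Kernel machine; Nyström; Random budget; Sample complexity

## 1. Introduction

A kernel machine trained on $T$ examples may keep all of them as support vectors, so that storage and prediction cost grow with the data. Budget online learning [2,3] caps their number. The Nyström method [4] samples them beforehand and learns in their span. Both approaches lead to the question of how few support vectors one can keep without predicting worse.

Lin et al. [1] argued that a nearly constant number suffices. For smooth losses they state an $O(\log T/T)$ rate with $O(\log^2T)$ uniformly sampled support vectors. They ask whether $\log^2T$ can be lowered to $\log T$, and whether adaptive selection helps. Their bound requires an incoherent kernel matrix of nearly low rank. More importantly, their comparator is a minimizer $f_*$ of the *unregularized* risk. It is assumed to exist, and the proof uses that the gradient vanishes there. In the agnostic setting $f_*$ may have a huge norm or may not exist. The guarantee that a full kernel machine offers in that setting is

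$$\mathrm E\,\bar\ell(\hat f)\le\min_{f\in\mathcal H}\Big\{\bar\ell(f)+\frac\lambda2\|f\|_{\mathcal H}^2\Big\}+\varepsilon,\tag{1}$$

where $\bar\ell$ is the risk and $\varepsilon=O(1/(\lambda T))$.

In this work we determine the expected number of support vectors needed for (1), over all bounded kernels and all distributions. For the logistic loss, with $\lambda\le1$ and $\lambda T$ large, the worst-case answers are as follows.

| Budget | Expected number of support vectors |
|---|---|
| Deterministic | $\Omega(\sqrt{T/\lambda})$ |
| Random, with a law fixed in advance | $\Theta(\lambda^{-1}\log(\lambda T))$ |
| Random and data dependent | $\Theta(\lambda^{-1})$ |

The upper bounds hold for every nonnegative, convex, smooth and Lipschitz loss, and are attained in one pass. For criterion (1), they answer both questions of [1]. Uniform sampling needs $\log T$ support vectors on average, and adaptivity removes the dependence on $T$.

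The idea is to make the Nyström approximation *unbiased*. Away from $f_*$, projecting on a subspace changes the risk at first order, and this is what forces a large budget. With a heavy-tailed budget and suitable weights, the first-order term vanishes in expectation. Only a variance remains, and the regularizer pays for it. The last step adapts the device of [1], where the regularizer cancels a second-order projection error.

Section 2 reviews related work. Section 3 gives the algorithms and their guarantees, and Section 4 gives the lower bounds. Section 5 concludes. All proofs are in the appendices.

## 2. Related work

### 2.1. Kernel learning

*Budget online learning:* The Forgetron [2] discards support vectors, and the Projectron [3] replaces them by projections. For smooth losses and a hard budget $B$, Li and Liao [5] obtain regret bounds whose budget term is of order $T/\sqrt B$ in the worst case. For the square loss with capacity exponent $p<1$, Jézéquel et al. [6] attain the optimal regret with about $T^{2p/(1+p)}$ landmarks when the inputs are known beforehand. This approaches $T$ as the spectral assumption is removed. These results cover arbitrary sequences, whereas ours need i.i.d. data.

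*Sparse kernel learning:* Maurey's sampling argument [7] gives an unbiased $m$-term approximation of a kernel expansion with coefficients $\alpha$, with variance at most $\|\alpha\|_1^2/m$. It is combined with smoothness in [8]. Related sparsity bounds for kernel machines appear in [9,10]. Our approximations have variance controlled by the RKHS norm, which can be much smaller than $\|\alpha\|_1$.

*Unbiased approximation:* Random features [11] are unbiased, but they need an integral representation of the kernel from which one can sample. We use kernel evaluations only. Removing bias by random truncation is a known Monte Carlo technique [12,13]. It has been applied to kernel power series [14], and to conjugate gradients and Fourier features [15].

### 2.2. Nyström method

In fixed design, a number of landmarks governed by the degrees of freedom preserves the risk of kernel ridge regression up to a multiplicative factor [16,17]. In random design, optimal rates are known when the risk has a minimizer in $\mathcal H$ [18,19] or under a weaker source condition [20]. Criterion (1) allows neither a multiplicative factor nor such an assumption. We know of no earlier method that achieves it for all bounded kernels with a polylogarithmic expected number of support vectors.

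Our pruning step samples from a determinantal point process. The formula for its expected projection, Lemma 4 below, is due to [21–23]. We also use an identity for online ridge regression [24], weighted averaging of stochastic gradient iterates [25], and randomized coordinate descent [26]. The leave-one-out step in Appendix C is in the spirit of [27].

## 3. Online kernel learning with a random budget

### 3.1. Background and notation

Let $\kappa$ be a measurable kernel with $\kappa(x,x)\le1$ and separable RKHS $\mathcal H$, and write $\kappa_x=\kappa(x,\cdot)$. The examples $(x_t,y_t)$, $t=1,\dots,T$, are i.i.d., and $T\ge3$ is known. Throughout, the loss $\ell(y,z)\ge0$ is convex in $z$ and satisfies

$$|\ell'(y,z)|\le G,\qquad|\ell'(y,z)-\ell'(y,z')|\le\beta|z-z'|.$$

Define

$$\bar\ell(f)=\mathrm E\,\ell(y,f(x)),\qquad\mathcal L(f)=\bar\ell(f)+\frac\lambda2\|f\|^2_{\mathcal H},\qquad\|f\|_2^2=\mathrm E f(x)^2 .$$

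We assume that $\ell_0=\bar\ell(0)$ is finite, and we let $f_\lambda$ minimize $\mathcal L$. The covariance operator $\Sigma=\mathrm E\,\kappa_x\otimes\kappa_x$ has eigenvalues $\sigma_i$ with $\sum_i\sigma_i\le1$.

For support vectors $V=(\hat x_1,\dots,\hat x_M)$, we write $K_{V,V}$ for their kernel matrix and $K_{V,x}$ for the column $(\kappa(\hat x_j,x))_{j\le M}$.

If $F$ is a random function with $\mathrm EF=f$ in $L_2$, then the linear term in the smoothness inequality has mean zero. Hence

$$\mathrm E\,\bar\ell(F)\le\bar\ell(f)+\frac\beta2\,\mathrm E\|F-f\|_2^2.\tag{2}$$

### 3.2. The reweighted Nyström method

Put

$$\tau=\frac{\lambda}{4\beta},\qquad q_j=\frac1{1+\tau j}\quad(j\ge0).$$

Apart from a truncation at the horizon, the $j$th support vector will be present with probability $q_j$. Let $K_{V,V}+I=CC^\top$ be the Cholesky factorization, with $C$ lower triangular, and let $Q=\operatorname{diag}(q_1,\dots,q_M)$. Our feature map is

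$$\phi(x)=Q^{-1/2}C^{-1}K_{V,x}.\tag{3}$$

It differs from the usual map $K_{V,V}^{-1/2}K_{V,x}$ in three ways. The triangular factor makes feature $j$ depend only on the first $j$ support vectors. The weight $q_j^{-1/2}$ compensates for the chance that this feature is absent. The added identity controls the expansion coefficients, which makes pruning possible.

### 3.3. Online learning with the reweighted features

**Algorithm 1.** Online Nyström learning with a random budget.

1. Set $n=\lfloor T/3\rfloor$. Independently of the data, draw an integer $M'\ge0$ with $\Pr(M'\ge j)=q_j$.
2. Set $M=M'$ if $M'\le n$, and $M=0$ otherwise. If $M=0$, output the zero function.
3. Take the first $M$ instances as $V$, and set $w_1=0$.
4. On the next $n$ examples, renumbered $t=1,\dots,n$, update
$$w_{t+1}=\frac{t-1}{t+1}\,w_t-\frac4{\lambda(t+1)}\,\ell'\big(y_t,w_t^\top\phi(x_t)\big)\phi(x_t).$$
5. Set $\bar w=\sum_{t\le n}\frac{2t}{n(n+1)}w_t$ and $\alpha=C^{-\top}Q^{-1/2}\bar w$. Output $\hat f(x)=\alpha^\top K_{V,x}$.

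**Theorem 1.** *Under the assumptions of Section 3.1, for every $\lambda>0$, Algorithm 1 satisfies*

$$\mathrm E\,\bar\ell(\hat f)\le\mathcal L(f_\lambda)+\varepsilon_T,\qquad\varepsilon_T=\frac{48G^2+12\beta\ell_0}{\lambda T},$$

*and*

$$\mathrm EM\le\frac{4\beta}\lambda\log\Big(1+\frac{\lambda T}{12\beta}\Big).$$

The algorithm stores $M$ instances and makes at most $M$ kernel evaluations per round. A direct implementation also uses $O(M^2)$ memory and $O(M^2)$ arithmetic per round. This matters because $M$ is heavy tailed and $\mathrm EM^2$ grows linearly in $T$. The next theorem removes that cost by never forming the matrix.

**Theorem 2.** *Under the same assumptions, a one-pass variant of Algorithm 1 with the same support vectors achieves*

$$\mathrm E\,\bar\ell(\hat f)\le\mathcal L(f_\lambda)+O(1/T).$$

*In expectation, it uses $O(T\log^5T)$ kernel evaluations and real arithmetic operations, and stores $O(\log T)$ instances and numbers. The constants depend only on $\lambda,\beta,G$ and $\ell_0$.*

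### 3.4. Pruning to a constant number of support vectors

The budget of Algorithm 1 prepares for difficulty at about $\log T$ spectral scales. Since $\sum_i\sigma_i\le1$, a single distribution cannot be difficult at all of them. We use the remaining instances, without their labels, to discard the support vectors that are not needed.

**Algorithm 2.** Pruning, run after Algorithm 1. If $M=0$, it returns the zero function and $S=\emptyset$.

1. Replace $\alpha$ by its orthogonal projection on the range of $K_{V,V}$. This does not change $\hat f$.
2. Over the next $n$ instances, accumulate $B=K_{V,V}+\sum_{i=1}^nK_{V,x_i}K_{V,x_i}^\top$.
3. Set $\gamma=(n+1)\tau q_M/2$. Draw $S\subseteq\{1,\dots,M\}$ with probability proportional to $\det(B_{S,S}/\gamma)$, where the empty determinant is 1.
4. Set $\tilde\alpha_S=B_{S,S}^{-1}\big((B+\gamma I)\alpha\big)_S$, and $\tilde\alpha_j=0$ for $j\notin S$. Output $\tilde f(x)=\tilde\alpha^\top K_{V,x}$.

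The following is our main result.

**Theorem 3.** *Under the assumptions of Section 3.1, for every $\lambda>0$, Algorithms 1 and 2 together make one pass over the data and satisfy*

$$\mathrm E\,\bar\ell(\tilde f)\le\mathcal L(f_\lambda)+\varepsilon_T,\qquad\mathrm E|S|\le\sum_i\min\Big\{1,\frac{17\beta\sigma_i}\lambda\Big\}\le\frac{17\beta}\lambda.$$

Pruning therefore adds nothing to the risk bound. The sum is at most 18 times the effective dimension $\sum_i\sigma_i/(\sigma_i+\lambda/\beta)$, which the algorithm does not need to know.

The parameter $\lambda$ may depend on $T$. With $\lambda=T^{-1/2}$, we obtain

$$\mathrm E\,\bar\ell(\tilde f)\le\bar\ell(f)+O\big((1+\|f\|^2_{\mathcal H})/\sqrt T\big)\qquad\text{for every }f\in\mathcal H,$$

with at most $17\beta\sqrt T$ support vectors on average.

Algorithm 2 makes $M$ kernel evaluations per round, but it uses dense linear algebra. The time and memory bounds of Theorem 2 do not cover it.

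Behind Theorem 3 is the principle that Maurey's lemma holds in $L_2$ with the RKHS norm in place of the $\ell_1$ norm, provided the number of terms is random. On a fixed sample the principle has an exact form.

**Theorem 4.** *Let $K$ be the kernel matrix of any points $x_1,\dots,x_n$, let $m>0$, and put $\gamma=n/m$. Draw $s=\gamma|\zeta|$ with $\zeta$ standard Cauchy. Then draw $S$ with probability proportional to $\det\big((K^2)_{S,S}/s^2\big)$. The orthogonal projection $\Pi_S$ on the span of the columns of $K$ indexed by $S$ satisfies*

$$\mathrm E\,\Pi_S=K(K+\gamma I)^{-1}.$$

*In particular $\mathrm E|S|\le m$. For every $f\in\mathcal H$ there is a random $F\in\operatorname{span}\{\kappa_{x_i}:i\in S\}$ with $\mathrm EF(x_i)=f(x_i)$ for all $i$ and*

$$\frac1n\sum_{i=1}^n\mathrm E\big(F(x_i)-f(x_i)\big)^2\le\frac{\|f\|^2_{\mathcal H}}m.$$

*No unbiased scheme of expected size at most $m$ satisfies this bound with a smaller universal constant.*

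## 4. Lower bounds

The bounds of this section apply to every learner that outputs a kernel expansion. The learner may know the distribution and may choose its support vectors anywhere in the domain. Let $N$ be their number.

**Theorem 5.** *Let $\ell(y,z)=\log(1+e^{-yz})$, $0<\lambda\le1$ and $0<\varepsilon\le10^{-3}$. Suppose a learner satisfies (1) for every kernel with $\kappa(x,x)\le1$ on a finite domain and every distribution. Then the following hold with a universal constant $c>0$.*

*(a) If $N\le M$, where the law of the integer $M$ depends on neither the kernel nor the distribution, then $\mathrm EM\ge c\lambda^{-1}\log(1/\varepsilon)$.*

*(b) If this $M$ is deterministic, then $M\ge c/(\lambda\sqrt\varepsilon)$.*

*(c) In all cases, $\mathrm EN\ge c/\lambda$ on some instance.*

*(d) If the learner always satisfies the stronger bound $\mathrm E\mathcal L(\hat f)\le\mathcal L(f_\lambda)+\varepsilon$, then $\mathrm EN\ge c/(\lambda\varepsilon)$ on some instance.*

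With $\varepsilon=\varepsilon_T$, parts (a) and (c) match Theorems 1 and 3 up to constant factors.

Parts (b) and (d) explain the form of our guarantees. The theorem in [1] is stated with high probability and for the regularized risk of the output, so ours do not formally contain it. Against the stronger comparator $f_\lambda$, however, part (d) shows that bounding the regularized risk costs $\Omega(T)$ support vectors. The proof of part (b) gives an instance on which no small expansion meets the target at all. On that instance, any learner of small expected size must rely on rare large budgets.

## 5. Conclusion

For i.i.d. data, bounded kernels and nonnegative convex smooth Lipschitz losses, one pass suffices to reach the oracle inequality (1) with $O(\beta/\lambda)$ support vectors in expectation. No assumption on coherence, on eigenvalue decay or on the existence of a risk minimizer is needed. In the worst case, fixing the law of the budget in advance costs a factor $\log T$, and fixing the budget itself costs a power of $T$.

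Two questions remain. Our final predictor has constant expected size, but training stores $O(\log T)$ instances on average, and we do not know whether that logarithm can be removed. We also do not know whether pruning can be done in nearly linear expected time.

## Appendix A. Proof of Theorem 1

We first recall two known tools, from [12,13] and [25], with their short proofs.

**Lemma 1.** *Let $a$ be a point of a Hilbert space and let $a_0,a_1,\dots$ be random points in it. Let $J$ be an independent, finite, nonnegative integer with $\Pr(J\ge j)=p_j>0$. Suppose that*

$$v=\sum_{j\ge0}\big(p_{j+1}^{-1}-p_j^{-1}\big)\,\mathrm E\|a_j-a\|^2<\infty .$$

*Then $A=a_0+\sum_{j=1}^J(a_j-a_{j-1})/p_j$ satisfies $\mathrm EA=a$ and $\mathrm E\|A-a\|^2=v$.*

**Proof.** The sequence $W_j=\mathbf 1\{J\ge j\}/p_j$ is a martingale with $W_0=1$ and $\mathrm E(W_{j+1}-W_j)^2=p_{j+1}^{-1}-p_j^{-1}$. Summation by parts gives

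$$A-a=\sum_{j\ge0}(W_{j+1}-W_j)(a-a_j).$$

The terms are centered and orthogonal, and their second moments sum to $v$. The series therefore also converges in mean square, which gives both claims. □

**Lemma 2.** *Let $\psi$ be convex and differentiable, and let $R(w)=\psi(w)+\frac\nu2\|w\|^2$. Set $w_1=0$ and $w_{t+1}=w_t-\eta_t(g_t+\nu w_t)$, with $\eta_t=2/(\nu(t+1))$. Suppose that $g_t$ has conditional mean $\nabla\psi(w_t)$ given the past, and that $\mathrm E\|g_t\|^2\le D^2$. Then $\bar w=\sum_{t\le N}\frac{2t}{N(N+1)}w_t$ satisfies*

$$\mathrm ER(\bar w)\le\min R+\frac{8D^2}{\nu(N+1)}.$$

**Proof.** The vector $\nu w_{t+1}$ is a convex combination of $\nu w_t$ and $-g_t$. By induction $\mathrm E\|\nu w_t\|^2\le D^2$, so $\mathrm E\|g_t+\nu w_t\|^2\le4D^2$. Let $d_t$ be the mean squared distance from $w_t$ to the minimizer. Expanding $d_{t+1}$ and using strong convexity,

$$\mathrm ER(w_t)-\min R\le\frac{4D^2}{\nu(t+1)}+\frac\nu4\big((t-1)d_t-(t+1)d_{t+1}\big).$$

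Multiply by $t$ and sum. The last terms telescope to a nonpositive number, and Jensen's inequality finishes the proof. □

Now extend the support vectors to an infinite i.i.d. sequence $\hat x_1,\hat x_2,\dots$, independent of $M'$. We work in $\mathcal H\oplus\ell^2$ and identify $f\in\mathcal H$ with $(f,0)$. An element $g$ of this space is evaluated by $g(x)=\langle g,(\kappa_x,0)\rangle$.

The vectors $\xi_j=(\kappa_{\hat x_j},e_j)$, $j\le M$, have Gram matrix $K_{V,V}+I$. Let $u_1,u_2,\dots$ be the Gram–Schmidt orthonormalization of $\xi_1,\xi_2,\dots$. Then (3) reads $\phi_j(x)=u_j(x)/\sqrt{q_j}$, and Bessel's inequality gives

$$\sum_ju_j(x)^2\le1.\tag{A.1}$$

**Lemma 3.** *Build $\phi$ from the first $M'$ support vectors, without truncation. Then $\mathrm E\|\phi(x)\|^2\le1$ for every $x$. Moreover, for every $f\in\mathcal H$ there is a random $w^\circ$ such that $F=\langle w^\circ,\phi(\cdot)\rangle$ satisfies*

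$$\mathrm EF=f\ \text{ in }L_2,\qquad\mathrm E\|F-f\|_2^2\le2\tau\|f\|^2_{\mathcal H},\qquad\mathrm E\|w^\circ\|^2\le\|f\|^2_{\mathcal H}.$$

**Proof.** Feature $j$ is present with probability $q_j$, so the first claim follows from (A.1).

Put $c_j=\langle f,u_j\rangle$ and $r_j=f-\sum_{i\le j}c_iu_i$. The residual $r_j$ is orthogonal to $\xi_1,\dots,\xi_j$, and its $\ell^2$ component is supported on the first $j$ coordinates. Hence

$$r_j(\hat x_{j+1})=\langle r_j,\xi_{j+1}\rangle=c_{j+1}\langle u_{j+1},\xi_{j+1}\rangle .$$

Since $\|\xi_{j+1}\|^2\le2$ and $\hat x_{j+1}$ is independent of $r_j$,

$$\sum_{j\ge0}\mathrm E\|r_j\|_2^2\le2\,\mathrm E\sum_{j\ge1}c_j^2\le2\|f\|^2_{\mathcal H}.$$

This estimate is a noiseless case of the identity in [24].

Take $w_j^\circ=c_j/\sqrt{q_j}$ for $j\le M'$. Then $\mathrm E\|w^\circ\|^2=\mathrm E\sum_jc_j^2\le\|f\|_{\mathcal H}^2$, and $F=\sum_{j\le M'}c_ju_j/q_j$. Apply Lemma 1 in $L_2$ with $a=f$, $a_j=f-r_j$ and $p_j=q_j$. Because $q_{j+1}^{-1}-q_j^{-1}=\tau$, the remaining claims follow. □

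**Proof of Theorem 1.** With the untruncated features, let

$$R(w)=\bar\ell(\langle w,\phi\rangle)+\frac\lambda4\|w\|^2 .$$

Lemma 3 and (2), applied to $f_\lambda$, give

$$\mathrm E\min R\le\bar\ell(f_\lambda)+\Big(\beta\tau+\frac\lambda4\Big)\|f_\lambda\|^2_{\mathcal H}=\mathcal L(f_\lambda).$$

Condition on $M'$ and the support vectors. If $M'\le n$, step 4 is the iteration of Lemma 2 with $\nu=\lambda/2$ and $D^2=G^2\mathrm E_x\|\phi(x)\|^2$. If $M'>n$, the output corresponds to $\bar w=0$, and $R(0)=\ell_0\le\min R+\ell_0$. This second case has probability $q_{n+1}\le1/(\tau(n+1))$.

Averaging, and using $n+1\ge T/3$, we obtain the slightly stronger statement

$$\mathrm E\Big[\bar\ell(\hat f)+\frac\lambda4\|\bar w\|^2\Big]\le\mathcal L(f_\lambda)+\frac{16G^2+4\beta\ell_0}{\lambda(n+1)}\le\mathcal L(f_\lambda)+\varepsilon_T.\tag{A.2}$$

Finally, $\mathrm EM\le\sum_{j=1}^nq_j\le\tau^{-1}\log(1+\tau n)$. □

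## Appendix B. Proof of Theorem 2

Only the optimization step changes, so assume $1\le M\le n$. We run the iteration of Lemma 2 for $N=\lfloor n/b\rfloor$ steps, on batches of size $b=\lceil M/\log^2T\rceil$. Each iterate $w$, and the running average, is stored through its coefficients $C^{-\top}Q^{-1/2}w$. A prediction then costs $O(M)$.

*The update.* Let $k$ be the batch average of $\ell'(y,w^\top\phi(x))K_{V,x}$. The batch gradient is $g=Q^{-1/2}C^{-1}k$, whose coefficient vector is $C^{-\top}Q^{-1}C^{-1}k$.

Let $P_j$ be the projection on the first $j$ coordinates, and let $z_j=C^{-\top}P_jC^{-1}k$, so that $z_0=0$. As $C$ is triangular, $z_j$ is the solution of the leading $j\times j$ block of the system $(K_{V,V}+I)z=k$, padded with zeros. Since $Q^{-1}=I+\tau\sum_{j=0}^{M-1}(I-P_j)$, the required coefficient vector is

$$z_M+\tau\sum_{j=0}^{M-1}(z_M-z_j).\tag{B.1}$$

We estimate it without bias in two steps.

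First, split $\{0,\dots,M-1\}$ into the blocks $\{0\},\{1\},\{2,3\},\{4,\dots,7\},\dots$, with the last block truncated. Keep one uniformly drawn term of the sum from each block, multiplied by the block size. This replaces the entry $1+\tau i$ of $Q^{-1}$ by an unbiased estimate lying in $[1,1+2\tau i]$. The norm of the gradient thus at most doubles.

Second, approximate the $O(\log T)$ remaining vectors $z_j$ by randomized coordinate descent started at zero. For a positive definite system matrix $A$, each step reads one row and multiplies the expected squared error in the $A$-norm by at most $1-\lambda_{\min}(A)/\operatorname{tr}A$ [26]. Here the factor is at most $1-1/(2j)$. By (A.1), the initial error is $\|C^\top z_j\|\le G$.

Apply Lemma 1 with $p_i=2^{-i}$, taking for $a_i$ the iterate after $(i+1)\lceil4j\log T\rceil$ steps. This gives an unbiased estimate $\hat z_j$ with

$$\mathrm E\|C^\top(\hat z_j-z_j)\|^2\le G^2\sum_{i\ge0}2^iT^{-2(i+1)}\le\frac{2G^2}{T^2}.$$

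It takes expected time $O(M^2\log T)$ and memory $O(M)$, since rows are recomputed as needed.

The absolute weights in the estimate of (B.1) sum to at most $1+2\tau M$, and $Q\preceq I$. In the coordinates $w$, the solver therefore adds an error of root mean square $O(1)$. The resulting gradient estimate is unbiased, with second moment $O(1+\mathrm E\|g\|^2)$.

*The second moment.* Condition on $V$ and the current iterate. Let $m=\mathrm E[\ell'(y,w^\top\phi(x))\kappa_x]$, and let $r_j=m-\sum_{i\le j}\langle m,u_i\rangle u_i$. Then $\|r_0\|=\|m\|\le G$, and

$$\|\mathrm Eg\|^2=\sum_{i\le M}(1+\tau i)\langle m,u_i\rangle^2\le G^2+\tau\sum_{j=0}^{M-1}\|r_j\|^2 .$$

For $j\ge1$, define

$$\Delta_j=\sup_{\|h\|_{\mathcal H}\le1}\Big(\mathrm E|h(x)|-\frac1j\sum_{i\le j}|h(\hat x_i)|\Big).$$

Symmetrization and contraction give $\mathrm E\Delta_j\le2/\sqrt j$. Changing one point moves $\Delta_j$ by at most $1/j$, so the Efron–Stein inequality gives $\operatorname{Var}\Delta_j\le1/j$ (see [28] for these tools). Thus $\mathrm E\Delta_j^2\le5/j$.

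Let $h$ be the $\mathcal H$ component of $r_j$. Orthogonality to $\xi_1,\dots,\xi_j$ shows that $\|r_j\|^2=\|h\|^2_{\mathcal H}+\sum_{i\le j}h(\hat x_i)^2$. By the Cauchy–Schwarz inequality,

$$\|r_j\|^2=\langle m,h\rangle\le G\,\mathrm E|h(x)|\le G\big(j^{-1}+\Delta_j^2\big)^{1/2}\|r_j\| .$$

So, whatever the iterate,

$$\mathrm E\|g\|^2\le G^2\Big(\frac{\mathrm E_x\|\phi(x)\|^2}b+\Gamma\Big),\qquad\Gamma=1+\tau+\tau\sum_{1\le j<M}\big(j^{-1}+\Delta_j^2\big),$$

and $\mathrm E[\Gamma\mid M]=O(1+\log M)$.

*Rate and cost.* Since $N+1\ge n/b$, Lemma 2 bounds the optimization error by $O\big((\mathrm E_x\|\phi(x)\|^2+b\Gamma)/T\big)$. We have $b\le1+M/\log^2T$, $\mathrm EM=O(\log T)$ and $\mathrm E\log(1+M)=O(1)$. Hence $\mathrm E[b\Gamma]=O(1)$, and the rate follows as in Appendix A.

Given $M$, a batch costs $O(bM+M^2\log^2T)$ in expectation. The whole run therefore costs $O(TM\log^4T)$, with memory $O(M)$. Averaging over $M$ completes the proof. □

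## Appendix C. Proofs of Theorems 3 and 4

Both proofs use the following identity from [21–23].

**Lemma 4.** *Let $X$ be a real matrix and $\gamma>0$. Draw a set $S$ of columns with probability proportional to $\det(X_S^\top X_S/\gamma)$, and let $\Pi_S$ be the projection on their span. The normalizing constant is $\det(I+X^\top X/\gamma)$, and*

$$\mathrm E\,\Pi_S=XX^\top(XX^\top+\gamma I)^{-1},\qquad\mathrm E|S|=\operatorname{tr}\mathrm E\,\Pi_S .$$

**Proof.** By scaling, take $\gamma=1$. Expansion in principal minors gives

$$\sum_S\det(X_S^\top X_S)=\det(I+X^\top X)=\det(I+XX^\top).$$

Apply this formula after appending a column $z$ to $X$:

$$\sum_S\det(X_S^\top X_S)\big(1+\|z-\Pi_Sz\|^2\big)=\det(I+XX^\top)\big(1+z^\top(I+XX^\top)^{-1}z\big).$$

As $z$ is arbitrary, $\mathrm E(I-\Pi_S)=(I+XX^\top)^{-1}$. The sampled columns are almost surely independent, so $|S|=\operatorname{tr}\Pi_S$. □

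The next lemma shows that pruning is unbiased and bounds its variance on unseen instances.

**Lemma 5.** *Conditionally on $M$, $V$ and $\alpha$, Algorithm 2 satisfies*

$$\mathrm E\tilde f=\hat f,\qquad\mathrm E\|\tilde f-\hat f\|_2^2\le\frac{4\gamma}{n+1}\|\alpha\|^2 .$$

**Proof.** Since $\kappa(x,x)\le1$, every $x$ satisfies $K_{V,x}K_{V,x}^\top\preceq K_{V,V}$. In particular, $B$ and $K_{V,V}$ have the same null space.

Put $X=B^{1/2}$ and $\delta=\tilde\alpha-\alpha$. After step 1, $\alpha$ is in the range of $B$, so $(B+\gamma I)\alpha=Xz$ for some $z$. Step 4 says that $X\tilde\alpha=\Pi_Sz$. For fixed $B$, Lemma 4 gives

$$\mathrm EX\tilde\alpha=X(B+\gamma I)^{-1}Xz=X\alpha,\qquad\mathrm E\|X\tilde\alpha\|^2=z^\top X\alpha=\alpha^\top(B+\gamma I)\alpha .$$

Therefore $\mathrm E\delta$ lies in the null space of $K_{V,V}$, which means $\mathrm E\tilde f=\hat f$. We also obtain

$$\mathrm E\,\delta^\top B\delta=\gamma\|\alpha\|^2.\tag{C.1}$$

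Let $x_{n+1}$ be a fresh instance and $v=K_{V,x_{n+1}}$. We must bound $\mathrm E(v^\top\delta)^2$. Let $p(S)$ be the sampling probability. Let $p'(S)$ and $\delta'$ be the probability and the error obtained with $B'=B+vv^\top$ in place of $B$. The laws $p$ and $p'$ have the same support.

For $S$ in this support, put $h_S=v_S^\top B_{S,S}^{-1}v_S$. Since $vv^\top\preceq B$, we have $h_S\le1$. Step 4 is equivalent to $(B\delta)_S=\gamma\alpha_S$, and likewise $(B'\delta')_S=\gamma\alpha_S$. The difference $\delta-\delta'$ is supported on $S$, so subtracting gives $B_{S,S}(\delta-\delta')_S=v_S\,v^\top\delta'$. Hence

$$v^\top\delta=(1+h_S)\,v^\top\delta' .$$

By the matrix determinant lemma,

$$\frac{p'(S)}{p(S)}=\frac{1+h_S}{1+v^\top(B+\gamma I)^{-1}v}\ge\frac{1+h_S}2 .$$

The last two displays yield

$$p(S)(v^\top\delta)^2\le4\,p'(S)(v^\top\delta')^2 .$$

Both $p'$ and $\delta'$ are symmetric in $x_1,\dots,x_{n+1}$. Sum over $S$, use exchangeability, and apply (C.1) to $B'$:

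$$\mathrm E(v^\top\delta)^2\le\frac4{n+1}\,\mathrm E\sum_Sp'(S)\sum_{i=1}^{n+1}\big(K_{V,x_i}^\top\delta'\big)^2\le\frac{4\gamma}{n+1}\|\alpha\|^2.\qquad\square$$

**Proof of Theorem 3.** *Risk.* The coefficients returned by Algorithm 1 satisfy

$$\|\bar w\|^2=\|Q^{1/2}C^\top\alpha\|^2\ge q_M\,\alpha^\top(K_{V,V}+I)\alpha\ge q_M\|\alpha\|^2,$$

and step 1 of Algorithm 2 does not increase $\|\alpha\|$. By (2) and Lemma 5, pruning raises the conditional expected risk by at most

$$\frac{2\beta\gamma}{n+1}\|\alpha\|^2=\beta\tau q_M\|\alpha\|^2\le\frac\lambda4\|\bar w\|^2 .$$

This term is already included in (A.2), so the risk bound follows.

*Size.* Let $\chi(t)=t/(1+t)$. By Lemma 4, the expected size given $B$ is $\operatorname{tr}\chi(B/\gamma)$. The map $A\mapsto\operatorname{tr}\chi(A)$ is concave on positive trace-class operators.

Define $U:\mathbb R^M\to\mathcal H$ by $Ue_j=\kappa_{\hat x_j}$. Given $V$, the mean of $B$ is $U^*(I+n\Sigma)U$. This matrix has the same nonzero eigenvalues as

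$$(I+n\Sigma)^{1/2}\,UU^*\,(I+n\Sigma)^{1/2},$$

whose mean given $M$ is $M(\Sigma+n\Sigma^2)$. Two applications of Jensen's inequality give

$$\mathrm E\big[|S|\,\big|\,M\big]\le\sum_i\chi\big(M(\sigma_i+n\sigma_i^2)/\gamma\big).\tag{C.2}$$

Put $Z=M+1/\tau$, so that $\gamma=(n+1)/(2Z)$. Since $\chi(a+b)\le\chi(a)+b$, the term of (C.2) belonging to an eigenvalue $\sigma$ is at most

$$\chi(2Z^2\sigma^2)+\frac{2MZ\sigma}{n+1}.$$

We have $\Pr(Z>z)\le1/(\tau z)$ for all $z>0$. Integration by parts then gives

$$\mathrm E\,\chi(2Z^2\sigma^2)\le\frac1\tau\int_0^\infty\frac{2\sigma^2}{1+2\sigma^2z^2}\,dz=\frac{\pi\sigma}{\sqrt2\,\tau}.$$

Also $\Pr(M=j)=\tau q_jq_{j+1}$ for $1\le j\le n$, so

$$\mathrm E[MZ]=\sum_{j=1}^njq_{j+1}\le\frac n\tau .$$

The expected term is therefore at most $(2+\pi/\sqrt2)\sigma/\tau\le17\beta\sigma/\lambda$. It is also at most 1. Summing over the eigenvalues completes the proof. □

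**Proof of Theorem 4.** By Lemma 4, $\mathrm E[\Pi_S\mid s]=K^2(K^2+s^2I)^{-1}$. For $t\ge0$,

$$\frac2\pi\int_0^\infty\frac{t^2}{t^2+s^2}\cdot\frac{\gamma}{\gamma^2+s^2}\,ds=\frac t{t+\gamma}.$$

Applying this to each eigenvalue of $K$ proves the identity. It follows that $\mathrm E|S|\le\operatorname{tr}K/\gamma\le m$.

Projecting $f$ on the span of the $\kappa_{x_i}$, write $(f(x_i))_i=Ka$ with $a^\top Ka\le\|f\|^2_{\mathcal H}$. Let $F$ be the expansion on $S$ whose values at the sample points are $\Pi_S(K+\gamma I)a$. These values have mean $Ka$ and total variance

$$a^\top(K+\gamma I)Ka-a^\top K^2a=\gamma\,a^\top Ka .$$

Dividing by $n$ gives the bound.

For sharpness, take $K=I$ and $f=\sum_i\kappa_{x_i}$. If point $i$ is used with probability $p_i$, an unbiased $F(x_i)$ has variance at least $1/p_i-1$. When $\sum_ip_i\le m$, convexity shows that the average variance is at least

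$$\frac nm-1=\Big(1-\frac mn\Big)\frac{\|f\|^2_{\mathcal H}}m .$$

Let $n\to\infty$. □

## Appendix D. Proof of Theorem 5

In all instances $x$ is uniform and $y=1$. The loss is then

$$\ell(1,z)=\log2-\frac z2+\log\cosh\frac z2 .$$

We call $\log2-\bar\ell(h)$ the *gain* of $h$. It never exceeds $\log 2$.

Suppose that $\mathrm E\kappa_x$ is the constant function $s$, with $0<s\le\lambda$. Then the constant function $z$ has squared norm $z^2/s$. Using $\log\cosh u\le u^2/2$ and taking $z=2s/(5\lambda)$, we get

$$\mathcal L(f_\lambda)\le\log2-\frac z2+\frac{5\lambda z^2}{8s}=\log2-\frac s{10\lambda}.\tag{D.1}$$

If also $s\ge20\lambda\varepsilon$, then (1) forces an expected gain of at least $s/(20\lambda)$.

The next construction makes this constant function hard to express with few support vectors.

**Lemma 6.** *Let $n_j$ be finitely many positive even integers, and let $s,p_j>0$ satisfy $s+\sum_jp_j\le1$. On $\prod_j\{1,\dots,n_j\}$, define*

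$$\kappa(x,x')=s+\sum_jp_j\Big(\mathbf 1\{x_j=x'_j\}-\frac1{n_j}\Big).$$

*This is a kernel with $\kappa(x,x)\le1$ and $\mathrm E\kappa_x=s$. For each $j$, every expansion with at most $n_j/2$ terms has gain at most $3(sn_j/p_j)^2$.*

**Proof.** Each bracket is positive semidefinite and has mean zero, which gives the first claim.

Let $h$ be such an expansion, let $A$ be the sum of its coefficients, and put $\theta=p_j/n_j$. Choose $n_j/2$ values of coordinate $j$ that no support vector takes. The coordinates are independent, so the conditional mean of $h$ is $(s-\theta)A$ when $x_j$ is among these values. It is $(s+\theta)A$ otherwise.

Put $r=s/\theta$ and $u=\theta|A|/2$. By Jensen's inequality and $\log\cosh\ge0$, the gain is at most

$$\frac{sA}2-\frac12\log\cosh\frac{(s+\theta)A}2\le\frac12\big(2ru-\log\cosh u\big).$$

For $0\le v\le1$,

$$\sup_u\,(vu-\log\cosh u)=\frac{1+v}2\log(1+v)+\frac{1-v}2\log(1-v)\le v^2 .$$

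So the gain is at most $2r^2$ when $r\le1/2$. When $r>1/2$, it is at most $\log2\le3r^2$. □

**Proof of (a).** Consider each integer $i$ with $20\lambda\varepsilon\le16^{-i}\le\lambda/2$. For this $i$, use Lemma 6 with

$$s=16^{-i},\qquad n_j=2\cdot16^j,\qquad p_j=2^{j-i-2}\qquad(0\le j\le i).$$

For $M\ge1$, let $J$ be the least integer with $M\le16^J$. The gain is at most $192\min\{1,64^{J-i}\}$. This follows from Lemma 6 if $J\le i$, and from the bound $\log2$ otherwise. For $M=0$ the gain is zero. By (D.1),

$$\frac1{20\lambda}\le192\,\mathrm E\Big[\mathbf 1\{M\ge1\}\,16^i\min\{1,64^{J-i}\}\Big].$$

The law of $M$ is the same for every $i$, so we may add these inequalities. For $M\ge1$,

$$\sum_i16^i\min\{1,64^{J-i}\}\le2\cdot16^J\le32M .$$

The number of admissible $i$ is at least $\lfloor\log_{16}(1/(40\varepsilon))\rfloor$. For $\varepsilon\le10^{-3}$, this is at least a constant multiple of $\log(1/\varepsilon)$. □

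**Proof of (b).** Part (a) shows that $M\ge1$. Use Lemma 6 with one coordinate, $n_1=2M$, $p_1=1/2$ and $s=20\lambda\varepsilon$. The required gain is at least $\varepsilon$. Every expansion with at most $M$ terms has gain at most $48s^2M^2$. Hence $M\ge1/(139\lambda\sqrt\varepsilon)$. □

**Proof of (c) and (d).** Take $\kappa(x,x')=\mathbf 1\{x=x'\}$ on $m\ge1/\lambda$ points. Then (D.1) holds with $s=1/m$.

For (c), let $m=\lceil1/\lambda\rceil\le2/\lambda$. The required gain is at least $1/20-\varepsilon$. An expansion with $N$ terms vanishes outside $N$ points, so its gain is at most $N/m$. Thus $\mathrm EN\ge(1/20-\varepsilon)/\lambda$.

For (d), let $m=\lfloor1/(20\lambda\varepsilon)\rfloor$. Each nonzero value of the expansion lowers $\mathcal L$ from $\log 2$ by at most

$$\max_z\Big(\frac z{2m}-\frac{\lambda z^2}2\Big)=\frac1{8\lambda m^2}.$$

By (D.1), the expected decrease must be at least $1/(20\lambda m)$. Hence $\mathrm EN\ge2m/5$. □
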